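\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Price of Incoherence in Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many guarantees for sparse representation assume that the atoms of the dictionary are nearly orthogonal. When the dictionary is learned, one may hope to obtain this property by spending somewhat more atoms and somewhat longer codes. Can every source that is sparse in some dictionary also be represented sparsely in an incoherent one? We show that it cannot, and determine the worst case loss.

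The classical recovery condition on the Babel function is $\mu_k/(1-\mu_{k-1})<1$. We prove that dictionaries for which this ratio is at most $r\le1$ can be guaranteed to capture exactly a fraction $r$ of the signal energy. The upper bound holds for dictionaries of any size and all sparsities $k\le n^{1-\gamma}$, on a source taking only polynomially many values in $\R^n$. For sources that are sums of $s$ orthogonal atoms out of $p$, we show that a dictionary with $p^t$ atoms and restricted condition number $\kappa$ captures in the worst case a fraction of order $\min(1,\kappa t/s)$, even when codes of length a small power of $p$ are allowed. For some such sources, a well conditioned dictionary that captures even one percent of the energy needs either $p^{\Omega(s)}$ atoms or nearly dense codes. Finally, using fast matrix multiplication, we give $k$ sparse sources for which every polynomially larger dictionary needs coefficients of $l_1$ norm $k^{0.63}$ rather than $\sqrt k$.
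\end{abstract}

\section{Introduction}

A dictionary is a finite list $D=(d_j)$ of unit vectors, called atoms, and $|D|$ denotes its length. A unit signal $x$ is approximated by a combination $Da=\sum_ja_jd_j$, with error
\[
h_{A,D}(x)=\min_{a\in A}\norm{Da-x}.
\]
The two usual choices for the set $A$ of admissible coefficients are
\[
H_k=\{a:\norm a_0\le k\}\qquad\text{and}\qquad R_\lambda=\{a:\norm a_1\le\lambda\}.
\]
Given a source, that is, a distribution $\nu$ of unit signals, dictionary learning seeks $D$ with small expected error $\E_{x\sim\nu}h_{A,D}(x)$. Signals and atoms lie in an infinite dimensional real Hilbert space, of which we regard $\R^n$ as a subspace. Our impossibility results therefore hold in particular for dictionaries in $\R^n$.

\citet{VMB} proved that $k$ sparse representation generalizes from a sample over the class of nearly orthogonal dictionaries. They showed that this class contains most dictionaries in high dimension, and suggested steering learning algorithms toward it. Their theorem controls the estimation error of such an algorithm. It leaves open the approximation error, which no amount of data reduces: how much worse is the best nearly orthogonal dictionary than the best dictionary?

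A fair comparison should let the nearly orthogonal dictionary use different atoms, more atoms, and more atoms per signal. Two uninteresting solutions are then always available. One is an orthonormal basis with dense codes. The other is a table of all the signals, with one atom per signal. We ask whether anything lies between them.

It is convenient to measure performance by the \emph{captured energy}
\[
\Gamma_k(D)=1-\E h^2_{H_k,D}(x)=\E\max_{|S|\le k}\norm{P_Sx}^2,
\]
where $P_S$ projects onto the span of the atoms indexed by $S$. Since $0\le h\le1$, we have $\E h_{H_k,D}\ge1-\Gamma_k(D)$. Our goal is to find how large $\Gamma_k(D)$ can be made under a near orthogonality constraint, when some small unconstrained dictionary has no error at all.

\subsection{Background and related work}

Near orthogonality is used in several ways.
\begin{itemize}
\item Coding: it guarantees that efficient algorithms recover every sparse representation \citep{DE,Tropp,CT}. Sharp conditions are given by \citet{CWX} and \citet{CZ}.
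\item Generalization: it bounds the coefficients, and through them the covering numbers \citep{VMB}. For this purpose a bound on the lower restricted eigenvalue is enough \citep{GJBKS}.
\item Identification: it underlies provable algorithms for recovering a planted dictionary \citep[for example][]{AGM}.
\end{itemize}
These benefits have led to learning algorithms that enforce incoherence \citep{SDB,BP}, and to methods that minimize the Babel function directly \citep{LL}. The resulting loss in approximation has been studied experimentally. We are not aware of an earlier lower bound that compares incoherent and unrestricted dictionaries while allowing the former much greater size and code length. \citet{EP} prove a different separation, between dictionaries satisfying a lower Riesz bound and compositional models. In the positive direction, \citet{BT} learn dictionaries in polynomial time assuming only bounded coefficients. Their output need not be incoherent.

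Our main analytic tool is the hypercontractive inequality of \citet{Bonami}. That hypercontractivity excludes sparse vectors from a subspace is well known \citep{BBHKSZ}, and \citet{BT} relate hypercontractive norms to the search for a good atom. A moment bound of this kind, summed over the atoms, rules out orthonormal bases. It says nothing once the dictionary is large enough to contain the atoms that generated the source, which is the case of interest here. The new step is to apply the noise operator to the \emph{thresholded} correlations, whose total energy is bounded independently of $|D|$. For $k=1$ this is close in spirit to the bound of \citet{Rankin} on spherical codes.

\section{Results}\label{sec:res}

We begin with the standard measures of near orthogonality.

\begin{definition}[\citealp{Tropp,CT}]
The Babel function is
\[
\mu_k=\max_j\ \max_{S\not\ni j,\ |S|\le k}\ \sum_{i\in S}|\ip{d_i}{d_j}|.
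\]
The restricted eigenvalues $L_k$ and $U_k$ are the minimum and maximum of $\norm{Da}^2$ over unit $a\in H_k$. The restricted condition number is $\kappa_k=U_k/L_k$, and the restricted isometry constant is $\delta_k=\max(U_k-1,1-L_k)$. The restricted orthogonality constant $\theta_k$ is the least $\theta\ge0$ such that $|\ip{Da}{Da'}|\le\theta\norm a\norm{a'}$ for all disjointly supported $a,a'\in H_k$.
\end{definition}

Bounding operator norms by row and column sums gives $\delta_k\le\mu_{k-1}$ and $\theta_k\le\mu_k$. Hence the two \emph{recovery ratios} satisfy
\[
r_k:=\frac{\theta_k}{1-\delta_k}\ \le\ \bar r_k:=\frac{\mu_k}{1-\mu_{k-1}},
\]
where a ratio is infinite if its denominator is not positive. If $\bar r_k<1$, then orthogonal matching pursuit and $l_1$ minimization recover all $k$ sparse representations \citep{Tropp}. For $l_1$ minimization, $r_k<1$ is enough \citep{CZ}.

\textbf{The recovery ratio is the fraction of energy that can be captured.}
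Our first main result shows that these same ratios govern approximation. It concerns a source that is $1$ sparse in a dictionary of polynomial size, namely its own support.

\begin{theorem}\label{thm:ratio}
For all $\e,\gamma\in(0,1)$ there is an integer $q\ge2$ with the following property. For every $n\in\{q,q^2,\dots\}$ there is a source in $\R^n$, supported on at most $n^q$ points, such that for every dictionary $D$, of any size, and every $1\le k\le n^{1-\gamma}$,
\[
\Gamma_k(D)\le r_k(D)+\e\le\bar r_k(D)+\e.
\]
\end{theorem}

This cannot be improved for any $k$ or any value of the ratio.

\begin{proposition}\label{prop:simplex}
Let $\nu$ be supported on $p$ points, and let $k\ge1$ and $r\in(0,1]$. There is a dictionary of $kp$ atoms with $\bar r_k(D)\le r$ and $\Gamma_k(D)\ge r$.
\end{proposition}

Together they give, for every $k\ge1$ and $r\in(0,1]$,
\[
\inf_\nu\ \sup_{D:\ \bar r_k(D)\le r}\Gamma_k(D)\ =\ \inf_\nu\ \sup_{D:\ r_k(D)\le r}\Gamma_k(D)\ =\ r,
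\]
where $\nu$ ranges over finitely supported sources. These classes of dictionaries thus become able to represent every such source exactly at the point where their recovery guarantee ends. Both statements are proved in Section~\ref{sec:ratio}.

\textbf{The tradeoff between size and conditioning.}
The hypothesis of \citet{VMB}, that $\mu_{k-1}\le\delta<1$, allows ratios above $1$. By Proposition~\ref{prop:simplex} it then costs nothing, provided one can afford atoms for every signal separately. Our second main result shows that a cost of this order is necessary. It uses only the condition number, which satisfies $\kappa_k\le(1+\delta)/(1-\delta)$ under that hypothesis.

\begin{definition}
A source is \emph{$(p,s)$ simple} if there is a dictionary $D_0$ of at most $p$ atoms such that every signal is $s^{-1/2}$ times a sum of $s$ mutually orthogonal atoms of $D_0$.
\end{definition}

Such a source has zero error in $D_0$ under both $H_s$ and $R_{\sqrt s}$.

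\begin{theorem}\label{thm:size}
Let $1\le t\le s$ be integers. For infinitely many $p$ there is a $(p,s)$ simple source such that for every dictionary with $|D|\le p^t$ and every $1\le k\le p^{1/(160\ln(4s/t))}$,
\[
\Gamma_k(D)\le2880\,\kappa_k(D)\,\frac ts.
\]
\end{theorem}

Up to absolute constants this is again best possible.

\begin{proposition}\label{prop:maurey}
Suppose that a source has zero error under $R_{\sqrt s}$ in a dictionary of $p$ atoms. For all integers $k,t\ge1$ there is a dictionary with $|D|=k(2p)^t$ and $\kappa_k(D)\le k+1$ such that
\[
\Gamma_k(D)\ge\frac{kt}{2(s+kt)}.
\]
\end{proposition}

For $p\ge2k$ this dictionary has at most $p^{2t}$ atoms. So for $\kappa,t\ge2$, large $p$ and sparsities in the range of Theorem~\ref{thm:size}, the worst case captured energy is of order $\min(1,\kappa t/s)$. It is attained by codes of length less than $\kappa$, and raising the length to a power of $p$ gains only a constant factor. With a different choice of parameters, the argument covers nearly dense codes.

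\begin{theorem}\label{thm:dichotomy}
For all $\kappa\ge1$ and $\e,\gamma\in(0,1)$ there are $c,C>0$ with the following property. For every integer $s\ge C$ and infinitely many $n$, there is a $(p,s)$ simple source in $\R^n$, with $n\le p\le n^C$, such that whenever $\kappa_k(D)\le\kappa$ and $\Gamma_k(D)>\e$,
\[
\text{either}\quad|D|>p^{cs}\qquad\text{or}\qquad k>n^{1-\gamma}.
\]
\end{theorem}

A table of all the signals has at most $p^s$ entries, so up to the exponents these are the two uninteresting solutions of the introduction. The sources are otherwise easy. Matching pursuit in $D_0$ codes each signal exactly in $s$ steps. By the $l_1$ bound of \citet{VMB}, empirical risk minimization under $R_{\sqrt s}$ with $p$ atoms and $m$ samples has error $O(\sqrt{np\log(ms)/m})$. Yet an algorithm that insists on $\mu_{k-1}\le\delta$ and avoids both alternatives above has error at least $1-\e$, however many samples it sees. These three statements are proved in Section~\ref{sec:size}.

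\textbf{The price of bounded coefficients.}
One can ask for less than near orthogonality. If $L_k$ is bounded away from zero, optimal $k$ sparse codes have $l_1$ norm $O(\sqrt k)$. Our last result, proved in Section~\ref{sec:cancel}, shows that even this cannot always be arranged by choosing a new dictionary. Let $\omega$ be the exponent of matrix multiplication over the rationals.

\begin{theorem}\label{thm:cancel}
For every $\omega_0>\omega$ there is $C$ with the following property. For infinitely many $k$ there are $p$ and a source with zero error under $H_k$ in a dictionary of at most $p$ atoms, such that for all $t\ge1$, $\lambda>0$ and $|D|\le p^t$,
\[
\E h_{R_\lambda,D}\ge1-C\lambda\,(t\ln k)^{3/2}\,k^{-3/(2\omega_0)}.
\]
\end{theorem}

Since $\omega<2.376$ \citep{CW}, for fixed $t$ and large $k$ an error of $1/2$ requires $\lambda\ge k^{0.63}$. Codes of bounded $l_2$ norm then need $\Omega(k^{1.26})$ nonzero entries. A polynomial gap remains even when $t$ is a small power of $k$.

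\section{Correlations with separable signals}\label{sec:tools}

This section defines the sources used in Theorems~\ref{thm:ratio}--\ref{thm:dichotomy} and proves three lemmas. They are combined as follows. Near orthogonality gives each signal a bounded budget of correlation above a certain threshold. An atom that is well above the threshold for one signal remains above it, on average, for perturbations of that signal. These perturbations fill a much larger set, so such atoms use up the budget quickly and can contribute little.

\begin{definition}
For $w=(w^1,\dots,w^\ell)\in(\{\pm1\}^q)^\ell$, the associated \emph{separable signal} is
\[
\psi(w)=q^{-\ell/2}\,w^1\otimes\dots\otimes w^\ell\in\R^{q^\ell}.
\]
Draw $w_1,\dots,w_s$ uniformly and independently, and let $x_i$ be $\psi(w_i)$ placed in the $i$th of $s$ mutually orthogonal copies of $\R^{q^\ell}$. The source $\nu_{q,\ell,s}$ is the law of $x=s^{-1/2}\sum_ix_i$.
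\end{definition}

This source lies in dimension $n=sq^\ell$ and is $(p,s)$ simple with $p=s2^{q\ell}$.

For $\rho\in[0,1]$, the noise operator on functions on a discrete cube is $T_\rho g(w)=\E g(w')$, where $w'$ is obtained by flipping each coordinate of $w$ independently with probability $(1-\rho)/2$. It preserves order and constants, and multiplies a homogeneous multilinear polynomial of degree $\ell$ by $\rho^\ell$. Norms of functions refer to the uniform measure.

\begin{fact}[\citealp{Bonami}; see \citealp{OD}, Chapter 9]\label{fact:bonami}
Let $b\ge2$. If $\rho^2\le1/(b-1)$, then $\norm{T_\rho g}_{L_b}\le\norm g_{L_2}$. If $f$ has degree at most $\ell$, then $\norm f_{L_b}\le(b-1)^{\ell/2}\norm f_{L_2}$.
\end{fact}

\begin{lemma}\label{lem:tail}
Let $b\ge2$ and $\tau_0=(eb/q)^{\ell/2}$. For $\norm y\le1$, the function $f(w)=\ip y{\psi(w)}$ is a homogeneous multilinear polynomial of degree $\ell$, and $P(|f|>\tau_0)\le e^{-b\ell/2}$.
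\end{lemma}

\begin{proof}
The coordinates of $q^{\ell/2}\psi$ are distinct multilinear monomials of degree $\ell$, so they are orthonormal and $\E f^2\le q^{-\ell}$. By Fact~\ref{fact:bonami}, $\E|f|^b\le(b/q)^{b\ell/2}$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $0<u\le1$ and $\rho=e^{-u/\ell}$. For every function $g$ on a discrete cube and every event $F$,
\[
\E\left[\mathbf 1_F(T_\rho g)^2\right]\le P(F)^{u/(2\ell)}\,\E g^2.
\]
\end{lemma}

\begin{proof}
Take $b=1+\rho^{-2}$. H\"older's inequality and Fact~\ref{fact:bonami} bound the left side by $P(F)^{1-2/b}\,\E g^2$, and $1-2/b=\tanh(u/\ell)\ge u/(2\ell)$.
\end{proof}

The last lemma is the budget. We will use repeatedly that for $|S|\le k$ and any vector $v$,
\begin{equation}\label{eq:frame}
L_k\norm{P_Sv}^2\le\sum_{j\in S}\ip{d_j}v^2\le U_k\norm v^2,
\end{equation}
because the Gram matrix of these atoms has its eigenvalues in $[L_k,U_k]$. We write $z_+=\max(z,0)$.

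\begin{lemma}\label{lem:budget}
For every dictionary and every unit vector $v$,
\begin{enumerate}[(a)]
\item $\sum_j\big(|\ip{d_j}v|-\sqrt{U_k/k}\big)_+^2\le U_k$;
\item $\sum_j\big(|\ip{d_j}v|-\sqrt{\theta_k/k}\big)_+^2\le\big(\sqrt{U_k}+\sqrt{\theta_k}\big)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:frame}, fewer than $k$ terms are nonzero. Apply \eqref{eq:frame} again to those terms.

(b) Let $\tau=\sqrt{\theta_k/k}$ and $a_j=\sign(\ip{d_j}v)\,(|\ip{d_j}v|-\tau)_+$, so that $\ip{Da}v=\norm a^2+\tau\norm a_1$. As is usual in compressed sensing, sort the entries of $a$ by decreasing magnitude and split $a=a^0+a^1+\cdots$ into consecutive blocks of $k$ entries. Every entry of $a^{i+1}$ has magnitude at most $\norm{a^i}_1/k$, which gives $\sum_i\norm{a^i}\le\norm a+\norm a_1/\sqrt k$. Expanding the square,
\[
\norm{Da}^2\le U_k\norm a^2+\theta_k\Big(\sum_i\norm{a^i}\Big)^2.
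\]
Therefore
\[
\norm a^2+\tau\norm a_1\le\norm{Da}\le\big(\sqrt{U_k}+\sqrt{\theta_k}\big)\norm a+\tau\norm a_1.
\]
The $l_1$ terms cancel, and the claim follows.
\end{proof}

\section{On the recovery ratio}\label{sec:ratio}

We first prove the upper bound on the captured energy, and then construct dictionaries that attain it.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Put $u=\e/20$ and $b=(8/u)\ln(1/u)$, and choose an integer $q$ with $q^\gamma\ge eb/u^2$. For $n=q^\ell$ take the source $\nu_{q,\ell,1}$, whose support has at most $2^{q\ell}\le n^q$ points. With $\tau_0$ as in Lemma~\ref{lem:tail} and $k\le n^{1-\gamma}$,
\begin{equation}\label{eq:light}
k\tau_0^2\le(ebq^{-\gamma})^\ell\le u^2.
\end{equation}

We may assume $r_k\le1$, since otherwise there is nothing to prove. This assumption bounds the restricted eigenvalues. Indeed, split a unit $a\in H_k$ as $a'+a''$ by assigning each coordinate to one part or the other with a fair coin. Then $\norm{Da}^2-1=4\,\E\ip{Da'}{Da''}$ and $\norm{a'}\norm{a''}\le1/2$. Hence $\delta_k\le2\theta_k\le2(1-\delta_k)$, so
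\[
L_k\ge1-\delta_k\ge1/3,\qquad\sqrt{U_k}+\sqrt{\theta_k}\le3.
\]

Let $\tau=\sqrt{\theta_k/k}$ and $\rho=e^{-u/\ell}$, and define
\[
f_j(w)=\ip{d_j}{\psi(w)},\qquad g_j=(|f_j|-\tau)_+,\qquad z_j=\mathbf 1_{\{|f_j|>\tau_0\}}\,T_\rho g_j.
\]
By Lemma~\ref{lem:budget}(b), $\sum_jg_j^2\le9$ at every point. Lemmas~\ref{lem:tail} and~\ref{lem:spread} then give
\begin{equation}\label{eq:z}
\E\norm z^2\le e^{-ub/4}\sum_j\E g_j^2\le9u^2.
\end{equation}
On the other hand,
\[
T_\rho g_j\ge T_\rho|f_j|-\tau\ge|T_\rho f_j|-\tau=e^{-u}|f_j|-\tau.
\]
Whether or not $|f_j|>\tau_0$, it follows that $|f_j|\le\tau_0+e^u(\tau+z_j)$. So at every point, by \eqref{eq:light},
\[
\max_{|S|\le k}\Big(\sum_{j\in S}f_j^2\Big)^{1/2}\le u+e^u\sqrt{\theta_k}+e^u\norm z.
\]
Take $L_2$ norms and use \eqref{eq:frame}, \eqref{eq:z} and $e^u\le1+2u\le1.1$:
\[
\sqrt{\Gamma_k(D)}\le e^u\sqrt{r_k}+\sqrt3\,(u+3ue^u)\le\sqrt{r_k}+10u.
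\]
Both $\Gamma_k(D)$ and $r_k$ are at most $1$, so $\Gamma_k(D)\le r_k+20u=r_k+\e$.
\end{proof}

The matching construction hides each signal in $k$ atoms whose remaining components cancel, in whole or in part. At $r=1$ it is a variant of the simplex example by which \citet{CWX} show that coherence $1/(2k-1)$ defeats recovery.

\begin{proof}[Proof of Proposition~\ref{prop:simplex}]
Let $\mu=r/(k+r(k-1))$. Then $\mu\le1/(2k-1)$ and $k\mu/(1-(k-1)\mu)=r$. The $k\times k$ matrix $G=(1+\mu)I-2\mu\mathbf 1\mathbf 1^\top$ has least eigenvalue $1-(2k-1)\mu\ge0$. For each support point $x_i$ choose vectors $y_{i1},\dots,y_{ik}$ with Gram matrix $G$, in subspaces orthogonal to one another and to all the signals. Set
\[
d_{ij}=\sqrt\mu\,x_i+y_{ij}.
\]
These are unit vectors. Two distinct atoms with the same $i$ have inner product $-\mu$, and atoms with indices $i\ne i'$ have inner product $\mu\ip{x_i}{x_{i'}}$. Thus $\mu_k\le k\mu$ and $\mu_{k-1}\le(k-1)\mu$, which gives $\bar r_k\le r$. The vector $v=\sum_jd_{ij}$ satisfies $\ip v{x_i}=k\sqrt\mu$ and $\norm v^2=k(1-(k-1)\mu)$, so the projection of $x_i$ on $v$ has energy $r$.
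\end{proof}

\section{Dictionaries of bounded size}\label{sec:size}

Theorems~\ref{thm:size} and~\ref{thm:dichotomy} follow from a single estimate. Its proof uses one more idea. In a small dictionary, each atom correlates strongly with only a few of the $s$ components of a typical signal. Such an atom correlates much more strongly with a unit vector built from fewer components, and we charge it to the budget of that vector.

\begin{proposition}\label{prop:master}
Let $1\le M\le s$ be integers with $s\le e^{\ell/2}$, and let $b\ge8\ln(4s/M)$. For the source $\nu_{q,\ell,s}$, every dictionary with $|D|\le e^{b\ell M/4}$ and every $1\le k\le(q/(8b))^\ell$ satisfy
\[
\Gamma_k(D)\le60\,\kappa_k(D)\,\frac Ms.
\]
\end{proposition}

\begin{proof}
We may assume $L_k>0$. Write $\beta=M/s$, $\tau=\sqrt{U_k/k}$, $\rho=e^{-1/\ell}$, and let $\tau_0$ be as in Lemma~\ref{lem:tail}. All functions below are functions of $w=(w_1,\dots,w_s)$, a point of one discrete cube. Define
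\[
f_{ji}=\ip{d_j}{x_i},\qquad J_j=\{i:|f_{ji}|>\tau_0\}.
\]

\emph{Few components per atom.} The components are independent and $s\le e^{b\ell/4}$, so by Lemma~\ref{lem:tail}, for every integer $a\ge1$,
\begin{equation}\label{eq:few}
P(|J_j|\ge a)\le\big(se^{-b\ell/2}\big)^a\le e^{-b\ell a/4}.
\end{equation}
Let $F$ be the event that $|J_j|\le M$ for all $j$. A union bound gives
\[
P(F^c)\le|D|\,e^{-b\ell(M+1)/4}\le e^{-b\ell/4}\le\beta/4.
\]

\emph{The test vectors.} Let $\zeta_1,\dots,\zeta_s$ be independent of each other and of $w$. Each takes the values $1$ and $-1$ with probability $\beta/2$ apiece, and is $0$ otherwise. Define
\[
g_{j,\zeta}=\Big(\sum_i\zeta_if_{ji}-\tau\norm\zeta\Big)_+.
\]
The vector $\sum_i\zeta_ix_i$ has norm $\norm\zeta$, so Lemma~\ref{lem:budget}(a) gives $\sum_jg_{j,\zeta}^2\le U_k\norm\zeta^2$. Hence
\begin{equation}\label{eq:total}
\sum_j\E_\zeta\E_w\,g_{j,\zeta}^2\le U_kM.
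\end{equation}
For each fixed $\zeta$, applying the noise operator in $w$ yields
\begin{equation}\label{eq:jensen}
T_\rho g_{j,\zeta}\ge e^{-1}\sum_i\zeta_if_{ji}-\tau\norm\zeta.
\end{equation}

\emph{Charging the large correlations.} Define
\[
z_j=\mathbf 1_{\{|J_j|\le M\}}\Big(e^{-1}\sum_{i\in J_j}|f_{ji}|-\tau\sqrt{2M}\Big)_+,
\]
which vanishes when $J_j$ is empty. Fix $w$ and $j$ with $|J_j|=a$, where $1\le a\le M$. Let $Z$ be the event that $\zeta_i=\sign f_{ji}$ for all $i\in J_j$. It has probability $(\beta/2)^a$. Given $Z$, the other $\zeta_i$ still have mean zero, and $\E_\zeta[\norm\zeta^2\mid Z]\le a+M\le2M$. Since $T_\rho g_{j,\zeta}\ge0$, inequality \eqref{eq:jensen} gives $z_j\le\E_\zeta[T_\rho g_{j,\zeta}\mid Z]$. Therefore
\[
z_j^2\le\E_\zeta\big[(T_\rho g_{j,\zeta})^2\mid Z\big]\le(2/\beta)^a\,\E_\zeta(T_\rho g_{j,\zeta})^2.
\]
Now average over $w$. For each $\zeta$, apply Lemma~\ref{lem:spread} with $u=1$ to the event $\{|J_j|=a\}$. By \eqref{eq:few}, the factor it provides is at most $e^{-ba/8}\le(\beta/4)^a$. Summing over $a$ and $j$ and using \eqref{eq:total},
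\begin{equation}\label{eq:z2}
\E\norm z^2\le\sum_{a=1}^M(2/\beta)^a(\beta/4)^a\,U_kM\le U_kM.
\end{equation}

\emph{The captured energy.} On $F$, every atom satisfies
\[
|\ip{d_j}x|\le s^{-1/2}\big(s\tau_0+e\tau\sqrt{2M}+ez_j\big).
\]
Our assumptions give $ks\tau_0^2\le s(e/8)^\ell\le se^{-\ell}\le1/s\le\beta U_k$. Hence on $F$,
\[
\max_{|S|\le k}\Big(\sum_{j\in S}\ip{d_j}x^2\Big)^{1/2}\le(1+e\sqrt2)\sqrt{\beta U_k}+\frac{e\norm z}{\sqrt s}.
\]
By \eqref{eq:z2}, the right side has $L_2$ norm at most $(1+e\sqrt2+e)\sqrt{\beta U_k}$. Off $F$ the captured energy is at most $1$. With \eqref{eq:frame} we conclude that
\[
\Gamma_k(D)\le(1+e\sqrt2+e)^2\kappa_k\beta+\beta/4\le60\,\kappa_k\beta.\qedhere
\]
\end{proof}

It remains to choose the parameters. In both cases $\ell$ is any positive integer with $s\le e^{\ell/2}$, and $p=s2^{q\ell}$, $n=sq^\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
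Let $b=\lceil8\ln(4s/t)\rceil$, $q=16b$ and $M=48t$. If $M>s$, the claimed bound exceeds $1$. Otherwise $\ln p\le\ell/2+16b\ell\ln2\le12b\ell$, so $p^t\le e^{b\ell M/4}$. Since $b\le9\ln(4s/t)$, we also have
\[
(q/(8b))^\ell=2^\ell\ge p^{(\ln2)/(12b)}\ge p^{1/(160\ln(4s/t))}.
\]
Proposition~\ref{prop:master} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Let $\beta_0=\e/(60\kappa)$ and $b=8\ln(8/\beta_0)$, and choose an integer $q$ with $q^\gamma\ge16b$. Put $C=\max(q,1/\beta_0)$ and $c=b\beta_0/(8q)$. For $s\ge C$, the integer $M=\lfloor\beta_0s\rfloor$ is at least $\beta_0s/2$, so $b\ge8\ln(4s/M)$. We have $n\le p\le n^q$ and $\ln p\le q\ell$. Therefore
\[
p^{cs}\le e^{b\ell M/4},\qquad n^{1-\gamma}\le(2q^{1-\gamma})^\ell\le(q/(8b))^\ell.
\]
If both alternatives in the theorem fail, Proposition~\ref{prop:master} gives $\Gamma_k(D)\le60\kappa\beta_0=\e$.
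\end{proof}

For the converse we use Maurey's sampling argument \citep{Pisier}, and store sums of $t$ sampled atoms as new atoms.

\begin{proof}[Proof of Proposition~\ref{prop:maurey}]
Let $D_0=(d_j)$ be the given dictionary. For each of the $(2p)^t$ sequences $\sigma$ of $t$ vectors of the form $\pm\sqrt s\,d_j$, let $V_\sigma$ be their sum. Write $V_\sigma=\norm{V_\sigma}v_\sigma$ with $v_\sigma$ a unit vector in the span of $D_0$. Take orthonormal vectors $e_{i,\sigma}$, $1\le i\le k$, orthogonal to that span, and let $D$ consist of all the vectors $(v_\sigma+e_{i,\sigma})/\sqrt2$. Its Gram matrix is the average of the identity and a Gram matrix of unit vectors. So $L_k\ge1/2$ and $U_k\le(k+1)/2$.

Fix a signal $x$ with $h_{R_{\sqrt s},D_0}(x)=0$. It is the mean of a random vector with values in $\{\pm\sqrt s\,d_j\}$. Draw $kt$ independent copies of this vector and group them into sequences $\sigma_1,\dots,\sigma_k$. Then
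\[
y=\sum_{i=1}^k\big(V_{\sigma_i}+\norm{V_{\sigma_i}}e_{i,\sigma_i}\big)
\]
is a combination of $k$ atoms of $D$, so $\ip yx\le(1-h^2_{H_k,D}(x))^{1/2}\norm y$. Averaging over the draws, $\E\ip yx=kt$ and
\[
\E\norm y^2=kt(s+kt-1)+kt(s+t-1)\le2kt(s+kt).
\]
Hence $1-h^2_{H_k,D}(x)\ge(kt)^2/\E\norm y^2\ge kt/(2(s+kt))$.
\end{proof}

\section{Sparsity through cancellation}\label{sec:cancel}

The sources used so far have small coefficients. To prove Theorem~\ref{thm:cancel} we need sparsity that depends on cancellation, and fast matrix multiplication \citep{Strassen} provides it. The tensor of the form $\tr(XYZ)$ on $N\times N$ matrices has rank far below $N^3$, although its nuclear norm is exactly $N^3$ \citep{Derksen}. That fact concerns one tensor and rank one atoms, whereas a learned dictionary could simply contain the tensor. We therefore use random copies of it, which are far more numerous than the atoms needed to express them.

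For an array $W=(W_{ijl})$, let $\norm W_F$ be its Euclidean norm. Let $\norm W_{\rm mat}$ be the largest operator norm of the three matrices obtained by separating one index from the other two. Let $\norm W_{\rm inj}$ be the maximum of its trilinear form over three unit vectors.

\begin{fact}[\citealp{Latala}]\label{fact:latala}
There is an absolute constant $C_0$ such that for independent uniform signs $\xi_i,\xi'_j,\xi''_l$ and all $b\ge2$,
\[
\Big\Vert\sum W_{ijl}\,\xi_i\xi'_j\xi''_l\Big\Vert_{L_b}\le C_0\big(b^{1/2}\norm W_F+b\norm W_{\rm mat}+b^{3/2}\norm W_{\rm inj}\big).
\]
\end{fact}

The cited theorem is for standard Gaussian variables. The version for signs follows by Jensen's inequality, on writing each Gaussian as a sign times an independent modulus.

\begin{proof}[Proof of Theorem~\ref{thm:cancel}]
Constants $C_1,C_2,\dots$ depend only on $\omega_0$. By the definition of $\omega$, for some $N_0\ge2$ the form $\tr(XYZ)$ on $N_0\times N_0$ matrices is a sum of at most $N_0^{\omega_0}$ products of three rational linear forms. At least $N_0^2$ products are needed, by the rank of a flattening. Clear denominators and take Kronecker powers. For every power $N$ of $N_0$ this gives an identity
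\begin{equation}\label{eq:strassen}
\tr(XYZ)=\sum_{j=1}^kc_j\,\varphi_j(X)\,\varphi'_j(Y)\,\varphi''_j(Z),\qquad N^2\le k\le N^{\omega_0}.
\end{equation}
Here the linear forms have integer coefficients, and in each form their absolute values sum to at most $N^{C_1}$, with $C_1$ a positive integer.

\emph{The source.} Draw independent $N\times N$ matrices of uniform signs $X_\alpha,Y_\beta,Z_\gamma$ for $1\le\alpha,\beta,\gamma\le N^2$, and let
\[
\tilde x=\big(\tr(X_\alpha Y_\beta Z_\gamma)\big)_{\alpha,\beta,\gamma}\in\R^{N^6}.
\]
Each entry is a sum of $N^3$ distinct multilinear monomials of degree $3$, so $\E\norm{\tilde x}^2=N^9$. Fact~\ref{fact:bonami} and the triangle inequality give $\E\norm{\tilde x}^4\le(27N^9)^2$. By the Paley--Zygmund inequality, the event $F=\{\norm{\tilde x}^2\ge N^9/2\}$ has probability at least $1/2916$. Let $\nu$ be the law of $x=\tilde x/\norm{\tilde x}$ given $F$.

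By \eqref{eq:strassen}, $\tilde x$ is a combination of $k$ tensors $v\otimes v'\otimes v''$ whose factors are integer vectors of length $N^2$ with entries at most $N^{C_1}$ in magnitude. Normalizing all nonzero tensors of this kind gives a dictionary in which $\nu$ is exactly $k$ sparse. Its size is at most
\[
p=(2N^{C_1}+1)^{3N^2},\qquad\text{where}\quad N^2\le\ln p\le C_2N^2\ln N.
\]

\emph{Correlation with one atom.} Fix $y\in\R^{N^6}$ with $\norm y\le1$. Then $\ip y{\tilde x}$ is a trilinear form in the three families of signs. Its array $W$ is the Kronecker product of $y$ and the array of $\tr(XYZ)$. The latter has $N^3$ entries equal to one and the rest zero, and each of its flattenings has orthogonal rows of norm $\sqrt N$. So $\norm W_F\le N^{3/2}$ and $\norm W_{\rm mat}\le\sqrt N$. For arbitrary real matrices, the Cauchy--Schwarz inequality gives
\[
\Big|\sum y_{\alpha\beta\gamma}\tr(X_\alpha Y_\beta Z_\gamma)\Big|^2\le\sum_{\alpha,\beta,\gamma}\norm{X_\alpha}_F^2\norm{Y_\beta}_F^2\norm{Z_\gamma}_F^2,
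\]
so $\norm W_{\rm inj}\le1$. With $b=t\ln p\ge N^2$, Fact~\ref{fact:latala} yields $\norm{\ip y{\tilde x}}_{L_b}\le3C_0b^{3/2}$.

\emph{Correlation with the dictionary.} Let $|D|\le p^t=e^b$. Applying the last bound to the projection of each atom on $\R^{N^6}$,
\[
\E\max_j|\ip{d_j}{\tilde x}|\le\Big(\sum_j\E|\ip{d_j}{\tilde x}|^b\Big)^{1/b}\le3eC_0b^{3/2}.
\]
Conditioning on $F$ and normalizing,
\[
\E_{x\sim\nu}\max_j|\ip{d_j}x|\le C_3N^{-9/2}b^{3/2}\le C_4\,(t\ln N)^{3/2}N^{-3/2}.
\]
For $a\in R_\lambda$ we have $\norm{x-Da}\ge\ip x{x-Da}\ge1-\lambda\max_j|\ip{d_j}x|$. The theorem follows, since $k^{1/\omega_0}\le N\le k$.
\end{proof}

\section{Conclusions}

Nearly orthogonal dictionaries are typical among random ones, yet for some very simple sources none of them is useful. Constraining the Babel function or the restricted isometry constant is therefore a real assumption about the data, and enlarging the dictionary or lengthening the codes by moderate amounts does not remove it. The cost in Theorems~\ref{thm:ratio}--\ref{thm:dichotomy} comes from requiring good conditioning on \emph{all} supports, since the supports actually used by those sources are orthonormal. This suggests regularizing the codes that the data use, rather than the whole Gram matrix. Theorem~\ref{thm:cancel} shows that this weaker requirement also has a price.

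Several questions remain. Our bounds are for the worst case and involve large constants, so they do not measure the loss on a particular class of natural signals. The matching constructions use dimensions orthogonal to the source. These are available in an infinite dimensional feature space, and the loss may be greater without them. Finally, the gap in Theorem~\ref{thm:cancel} is polynomial and we have no matching upper bound. We do not know whether some $k$ sparse source forces an $l_1$ norm that is superpolynomial in $k\log p$ on every dictionary of size polynomial in $p$.

\end{document}
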